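# MPC on manifolds: a short proof of stability under terminal conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Kalabić, Gupta, Di Cairano, Bloch and Kolmanovsky on model predictive control (MPC) on manifolds. The theorem states that, with a positive definite stage cost and the usual terminal conditions, MPC is recursively feasible and asymptotically stabilizing on its whole feasible set. One induction bounds the number of times at which the state lies outside a given ball about the equilibrium. The bound is finite, which gives convergence, and it is less than one for nearby initial states, which gives stability. No Lyapunov theorem is used and no comparison function is constructed. We also prove, without fixed point theory, the accompanying obstruction to continuous global stabilization on compact manifolds when the closed-loop map is homotopic to the identity. An example shows that it is not enough to assume this of the unforced map.

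*Keywords:* Model predictive control; Manifolds; Recursive feasibility; Asymptotic stability.

## 1. Introduction

Model predictive control (MPC) solves a finite horizon optimal control problem at each time step and applies the first input of the solution. In many applications the state belongs to a manifold. The attitude of a spacecraft, for example, lies in $\mathrm{SO}(3)$, whose topology can force a globally stabilizing feedback to be discontinuous. A stability proof for such systems should therefore make no use of continuity of the closed loop.

Kalabić et al. [1, Theorem 1] proved that MPC on a smooth manifold, with a suitable terminal cost and target set, is recursively feasible and asymptotically stabilizing. They develop a Lyapunov theorem on manifolds, construct a class $\mathcal K$ upper bound for the optimal value, and show that this value decreases along the closed loop.

The simplest earlier proof that we know is the textbook one [2, Theorem 2.19]; see also [3], and [4, Chapter 5] for metric spaces. It has four steps:

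1. Shift the optimal input sequence to obtain recursive feasibility and descent of the optimal value.
2. Bound the optimal value by the terminal cost on the target set.
3. Bound the optimal value above and below by comparison functions.
4. Apply a Lyapunov theorem that allows discontinuities.

Steps 1 and 2 can both be derived from monotonicity of the optimal value in the horizon [2, Proposition 2.18]. Bahari Kordabad et al. [5] have recently analyzed this monotonicity without topological assumptions. They obtain convergence by summation, but do not treat Lyapunov stability.

In this paper, steps 1 and 2 are replaced by one lemma on input sequences of length *at most* the horizon, including length zero. Steps 3 and 4 are removed. The lemma gives
$$
\#\{k : d(x_k,x_e)\ge\varepsilon\}\le c/\gamma(\varepsilon),
$$
where $x_e$ is the equilibrium, $\gamma$ is the assumed lower bound on the stage cost, and $c$ is the cost of any such sequence that is admissible at $x_0$. Convergence and stability are two cases of this inequality. The optimal value function is never introduced.

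The individual devices are known, and our contribution is the reduction of the whole proof to this count. Appending the local control law is classical [3]. The lemma is a form of the monotonicity just mentioned, and the term "plan" and the empty plan appear in [5]. The bound on the accumulated closed-loop cost is a standard performance estimate [4], [6, Theorem 1], akin to cost improvement in rollout [7]. Direct arguments with the costs of feasible sequences occur in [8], and summability as a substitute for a Lyapunov function is studied in [9]. None of these results is assumed below.

Section 2 states the theorem and its consequence for compact manifolds. Section 3 treats the topological obstruction, Section 4 gives an example on $\mathrm{SO}(3)$, and Section 5 concludes. The complete proof of the main theorem is in Appendix A, which can be read directly after its statement.

### 1.1. Notation

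We write $\mathbb Z_+$ for the nonnegative integers, $\#\mathcal A$ for the cardinality of a set $\mathcal A$, and $\operatorname{int}\mathcal A$ for its interior. The distance $d(x,x_e)$ is abbreviated to $d_e(x)$. The $k$-th iterate of a map $g$ is $g^k$, and $\chi$ denotes the Euler characteristic.

## 2. MPC on manifolds

Let $(M,d)$ be a metric space, for instance a smooth manifold with a metric inducing its topology. Let the input set $\mathcal U$ be a compact metric space. The dynamics are
$$
x_{k+1}=f(x_k,u_k), \tag{1}
$$
where $f:M\times\mathcal U\to M$ is continuous and $f(x_e,u_e)=x_e$. The state constraint set $\mathcal X\subset M$ and the target set $\mathcal X_T\subset\mathcal X$ are compact, and $x_e\in\operatorname{int}\mathcal X_T$.

The stage cost $L:M\times\mathcal U\to\mathbb R$ and the terminal cost $F:M\to\mathbb R$ are continuous and satisfy
$$
L(x,u)\ge\gamma(d_e(x)),\qquad F(x)\ge0,\qquad F(x_e)=0, \tag{2}
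$$
where $\gamma:[0,\infty)\to[0,\infty)$ is strictly increasing and $\gamma(0)=0$. A local control law $\kappa:\mathcal X_T\to\mathcal U$, not necessarily continuous, satisfies for all $y\in\mathcal X_T$
$$
f(y,\kappa(y))\in\mathcal X_T, \tag{3a}
$$
$$
L(y,\kappa(y))+F(f(y,\kappa(y)))\le F(y). \tag{3b}
$$
All of these assumptions follow from those of [1, Section 2].

A *plan* from $x$ of length $n\ge0$ is a sequence $(v_0,\dots,v_{n-1})\in\mathcal U^n$ whose predicted states $y_0=x$, $y_{i+1}=f(y_i,v_i)$ satisfy
$$
y_0,\dots,y_{n-1}\in\mathcal X,\qquad y_n\in\mathcal X_T.
$$
Its *cost* is
$$
F(y_n)+\sum_{i=0}^{n-1}L(y_i,v_i). \tag{4}
$$
In particular, the empty sequence is a plan from every $x\in\mathcal X_T$, and its cost is $F(x)$.

Fix a horizon $N\ge1$. The MPC problem at $x$ is to minimize (4) over the plans from $x$ of length exactly $N$. Let $\mathcal D_N$ be the set of states from which such a plan exists. For $x\in\mathcal D_N$ the minimum is attained, because these plans form a nonempty closed subset of the compact set $\mathcal U^N$ and the cost is continuous. The MPC law is
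$$
u_k=\text{the first input of a minimizing plan from }x_k, \tag{5}
$$
with ties broken arbitrarily at each step. It is undefined outside $\mathcal D_N$.

The following theorem contains [1, Theorem 1] and is proved in Appendix A.

**Theorem 1.** *Under the assumptions of this section, the closed loop (1), (5) has the following properties.*

*(i) If $x_0\in\mathcal D_N$, then $x_k\in\mathcal D_N$ for all $k\in\mathbb Z_+$, so the MPC problem remains feasible.*

*(ii) The point $x_e$ is an asymptotically stable equilibrium with basin of attraction $\mathcal D_N$. That is, $x_k\to x_e$ for every $x_0\in\mathcal D_N$, and for every $\varepsilon>0$ there is $\delta>0$ such that $d_e(x_0)<\delta$ implies $x_0\in\mathcal D_N$ and $d_e(x_k)<\varepsilon$ for all $k\in\mathbb Z_+$.*

The global result [1, Proposition 2] follows by a covering argument.

**Proposition 2.** *Assume in addition that $M$ is compact, that $\mathcal X=M$, and that every state can be driven asymptotically to $x_e$ by inputs in $\mathcal U$. Then $\mathcal D_N=M$ for all sufficiently large $N$, and for these $N$ the law (5) is globally asymptotically stabilizing.*

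*Proof.* Let $\mathcal O_n$ be the set of states that some sequence in $\mathcal U^n$ takes into $\operatorname{int}\mathcal X_T$. It is a union of preimages of an open set under continuous maps, so it is open. The sets $\mathcal O_n$ cover $M$, and by compactness so do those with $n\le N$ once $N$ is large. Every state then has a plan of length at most $N$, which $\kappa$ extends to length $N$ by (3a). Thus $\mathcal D_N=M$, and Theorem 1 applies. ∎

## 3. Globally stabilizing control laws

In [1, Section 4], an obstruction to continuous global stabilization is derived from the Lefschetz–Hopf theorem and the fixed point index of a sink. Both tools can be avoided by adapting the classical contractibility argument for flows; see [10]. We claim no priority for the resulting statement.

**Theorem 3.** *Let $M$ be a compact smooth manifold, possibly with boundary. Suppose that a continuous map $g:M\to M$ is homotopic to the identity and has a globally asymptotically stable fixed point $x_e$. Then $M$ is contractible, and hence $\chi(M)=1$.*

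**Remark 1.** With $g$ the closed-loop map, this is the obstruction announced in the paragraph preceding [1, Theorem 5]. The formal statement of that theorem assumes only that the *unforced* map $f(\cdot,u_e)$ is homotopic to the identity, and in that form it is false. Let both the state space and the input space be the unit circle $S^1\subset\mathbb C$, and put
$$
f(x,u)=xu,\qquad x_e=u_e=1.
$$
The unforced map is the identity and $\chi(S^1)=0$, yet the smooth feedback $u=\bar x$ sends every state to $x_e$ in one step. The homotopy used in [1] relies on paths from $x_e$ to $x$ that vary continuously with $x$, and such paths exist only if $M$ is contractible. The next corollary adds a sufficient condition on the input set. Theorem 1 is not affected.

**Corollary 4.** *Let $M$ be a compact smooth manifold with $\chi(M)\ne1$. Suppose that $f(\cdot,u_e)$ is homotopic to the identity and that $\mathcal U$ is contractible. Then every feedback $\mu:M\to\mathcal U$ that makes $x_e$ globally asymptotically stable is discontinuous. Under the assumptions of Section 2, this applies to every feedback selected by (5) when $\mathcal D_N=M$.*

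*Proof of Theorem 3.* Let $B$ be a coordinate ball or half-ball about $x_e$. By stability, $x_e$ has an open neighborhood $W$ with $g^k(W)\subset B$ for all $k\in\mathbb Z_+$. By global attraction, the open sets $(g^k)^{-1}(W)$ cover $M$. By compactness, those with $k\le K$ cover $M$ for some $K$. Hence $g^K(M)\subset B$, and $g^K$ is homotopic to a constant. It is also homotopic to the identity, because $g$ is. Thus $M$ is contractible and has the Euler characteristic of a point. ∎

*Proof of Corollary 4.* Let $h_t:\mathcal U\to\mathcal U$ be a homotopy from the constant $u_e$ to the identity. If $\mu$ were continuous, $(x,t)\mapsto f(x,h_t(\mu(x)))$ would be a homotopy from the unforced map to the closed-loop map. Theorem 3 would then give $\chi(M)=1$. The last assertion follows from Theorem 1. ∎

## 4. Application to $\mathrm{SO}(3)$

We illustrate the results with the attitude kinematics
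$$
f(x,u)=x\exp(u^\times),\qquad \mathcal X=M=\mathrm{SO}(3),\qquad \mathcal U=\{u\in\mathbb R^3:\|u\|\le r\},
$$
where $0<r<\pi$ and $u^\times w=u\times w$. Let $x_e=I_3$ and $u_e=0$, and let $d(x,y)$ be the rotation angle of $x^{\mathrm T}y$. Every state has the form $x=\exp(v^\times)$ with $\|v\|=d_e(x)\le\pi$, and $v$ is unique when $d_e(x)<\pi$. Choose
$$
L(x,u)=d_e(x)+\|u\|,\quad F(x)=2d_e(x),\quad \mathcal X_T=\{x:d_e(x)\le r\},\quad \kappa(x)=-v.
$$
Then (2) holds with $\gamma(s)=s$. The law $\kappa$ sends $\mathcal X_T$ to $I_3$, so (3a) holds and (3b) is an equality.

If $(N+1)r\ge\pi$, then $N$ repetitions of the input $-v/(N+1)$ form a plan from $x$, so $\mathcal D_N=\mathrm{SO}(3)$. For such $N$, every MPC feedback is globally asymptotically stabilizing by Theorem 1. It is discontinuous by Corollary 4, since $\chi(\mathrm{SO}(3))=0$.

## 5. Conclusion

Under the terminal conditions of [1], recursive feasibility, convergence and stability of MPC follow from one induction and one count. The argument uses no differentiability or manifold structure, and no continuity of the local law, the MPC law or the optimal value. The manifold structure enters only in the obstruction to continuous global stabilization, which was proved for closed loops homotopic to the identity.

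## Appendix A. Proof of Theorem 1

Call a real number $c$ a *budget* for $x$ if some plan from $x$ of length at most $N$ has cost at most $c$. By (2), budgets are nonnegative.

**Lemma 5.** *If $c$ is a budget for $x$, then $x\in\mathcal D_N$. If, moreover, $u$ is the first input of a minimizing plan from $x$, then $c-L(x,u)$ is a budget for $f(x,u)$.*

*Proof.* Suppose a plan ends at $y\in\mathcal X_T\subset\mathcal X$. Appending $\kappa(y)$ gives another plan by (3a), and does not increase the cost by (3b). Repeating this as needed gives a plan from $x$ of length $N$ and cost at most $c$. Hence $x\in\mathcal D_N$, and every minimizing plan costs at most $c$. Deleting its first input $u$ leaves a plan from $f(x,u)$ of length $N-1$ and cost at most $c-L(x,u)$. ∎

*Proof of Theorem 1.* Every $x_0\in\mathcal D_N$ has a budget; let $c$ be any one. By Lemma 5 and induction, for every $k$ the number $c-\sum_{j<k}L(x_j,u_j)$ is a budget for $x_k$, and $x_k\in\mathcal D_N$. This proves (i).

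Since budgets are nonnegative, $\sum_{k\ge0}L(x_k,u_k)\le c$. Let $\varepsilon>0$. By (2), every term of this sum is nonnegative, and every term with $d_e(x_k)\ge\varepsilon$ is at least $\gamma(\varepsilon)>0$. Therefore
$$
\#\{k\in\mathbb Z_+:d_e(x_k)\ge\varepsilon\}\le c/\gamma(\varepsilon). \tag{A.1}
$$
The right side is finite for every $\varepsilon$, so $x_k\to x_e$.

Because $x_e\in\operatorname{int}\mathcal X_T$ and $F$ is continuous with $F(x_e)=0$, there is $\delta>0$ such that $d_e(x_0)<\delta$ implies $x_0\in\mathcal X_T$ and $F(x_0)<\gamma(\varepsilon)$. For such $x_0$, the empty plan makes $c=F(x_0)$ a budget, so $x_0\in\mathcal D_N$ by Lemma 5. The right side of (A.1) is now less than one, so $d_e(x_k)<\varepsilon$ for all $k$. If $x_0=x_e$, this holds for every $\varepsilon$, so $x_e$ is an equilibrium. This proves (ii). ∎
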